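# A Short Proof of Consistency for Covariance-Insured Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance-insured screening selects predictors by thresholding semi-partial correlations computed within blocks of correlated variables. He et al. (2018) stated a consistency theorem for this procedure. We derive its conclusions from one scale-free approximation, valid for active and inactive predictors alike. The proof uses a pairing argument and Hölder's inequality, and it needs no moment condition on the errors. It also shows that the printed theorem lacks a hypothesis: its conclusions hold, with all the stated rates, if and only if the mean square of the response is bounded with the stated probability. We thus prove the theorem in every case in which it is true, and give two counterexamples to the unrestricted statement.

## 1 Introduction

When predictors far outnumber observations, a regression analysis often begins by discarding most of them. Fan and Lv (2008) did so by ranking marginal correlations. Later procedures take account of dependence among predictors. Bühlmann, Kalisch and Maathuis (2010) used low-order partial correlations, and Cho and Fryzlewicz (2012) adjusted each predictor for those strongly correlated with it. Covariance-insured screening (CIS), due to He et al. (2018), makes this adjustment within the blocks of a thresholded sample covariance matrix.

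Theorem 1 of He et al. bounds the CIS statistics from below on the active set and from above outside it, and concludes that the active set is recovered exactly. Their proof, the only one we know of, estimates three terms in the numerator separately and then needs bounds on the denominator in both directions.

This paper gives a shorter argument that uses the scale invariance of a correlation. We measure the noise against its own norm, and we use the fact that a correlation is at most one to measure the coefficients against the norm of the response. One approximation, on one event, then gives all three conclusions.

The theorem cannot be proved exactly as printed, because it is false: its assumptions allow the response to be so large that active correlations fall below the threshold. We add one condition and prove that it is necessary, so no true instance of the theorem is lost. We also show that rescaling the threshold gives consistency under the original assumptions alone.

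Section 2 recalls the procedure and earlier analyses, and Section 3 states two lemmas. Section 4 contains the theorem, Section 5 the counterexamples and Section 6 a discussion. The proofs are in the Appendix. All references to He et al. are to the arXiv version; we have not compared it with the journal version.

## 2 Related Works

### 2.1 Notation and Model

We work in the model of He et al., $\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\epsilon$, with independent and identically distributed errors $\epsilon_1,\dots,\epsilon_n$. The design $\mathbf X=[\mathbf x_1,\dots,\mathbf x_p]$ is fixed or conditioned upon. For $\mathbf u,\mathbf v\in\mathbb R^n$ put
$$\langle \mathbf u,\mathbf v\rangle=\mathbf u^T\mathbf v/n,\qquad \|\mathbf u\|_n=\langle \mathbf u,\mathbf u\rangle^{1/2}.$$
Gram matrices are taken in this inner product, while $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual unnormalized norms. The columns are standardized, so the entries of $\mathbf x_j$ sum to zero and $\|\mathbf x_j\|_n=1$. The active set $\mathcal M_0=\{j:\beta_j\ne0\}$ is nonempty, and $\beta_{\min}=\min_{j\in\mathcal M_0}|\beta_j|$.

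### 2.2 Covariance-Insured Screening

Given $\delta>0$, CIS partitions $\{1,\dots,p\}$ into blocks such that
$$|\langle \mathbf x_k,\mathbf x_l\rangle|<\delta\quad\text{whenever $k$ and $l$ lie in different blocks.}\tag{1}$$

**Definition 1.** *Let $\mathbf r_j$ be the least squares residual of $\mathbf x_j$ on the other columns of its block. The block-wise sample semi-partial correlation and the set selected at level $\nu$ are*
$$\hat\rho_j=\frac{\langle \mathbf r_j,\mathbf y\rangle}{\|\mathbf r_j\|_n\|\mathbf y\|_n},\qquad \widehat{\mathcal M}_{CIS}=\{j:|\hat\rho_j|>\nu\}.$$

We set $\hat\rho_j=0$ if $\mathbf y=\mathbf 0$. By the Cauchy–Schwarz inequality, $|\hat\rho_j|\le1$.

### 2.3 Earlier Analyses

Following Cho and Fryzlewicz (2012), He et al. split $\langle \mathbf r_j,\mathbf y\rangle$ into signal, leakage from other blocks, and noise. They treat these by a determinant identity, bounds on projection matrices, and Bernstein's inequality, respectively. Three further estimates are asserted without details: the noise bound for projected columns (their Step 1.3), and the upper and lower bounds on the denominator (their Steps 1.4 and 2). The upper bound is the one that fails.

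The relevance of such a bound is known for marginal screening. Fan and Lv (2008) assume that the response has bounded variance, and Ahmed and Bajwa (2017) identify the role of $\beta_{\min}/\|\boldsymbol\beta\|_2$. Wang, Leng and Dunson (2015) analyze screening statistics that are linear in $\mathbf y$ by separating a deterministic inequality from a maximal noise bound. We make the same separation.

## 3 Proposed Method

### 3.1 Self-Normalized Noise

We control the noise through
$$W=\max_{1\le k\le p}|\langle \mathbf x_k,\boldsymbol\epsilon\rangle|.$$
Because the columns are centered, $W$ is small relative to $\|\boldsymbol\epsilon\|_n$ for any error distribution.

**Lemma 1.** *Let $\mathbf x\in[-K,K]^n$ have entries summing to zero, and let $\boldsymbol\epsilon$ have exchangeable coordinates. For $t>0$,*
$$P\big(|\langle \mathbf x,\boldsymbol\epsilon\rangle|>t\|\boldsymbol\epsilon\|_n\big)\le2\exp\{-nt^2/(4K^2)\}.$$

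This inequality is not new, although we prove it in full. After conditioning on the unordered errors, it is the permutation bound that Barber (2024, Section 4.2) attributes to Gan et al. Sharper constants are given by Barber (2024) and by Lee and Kim (2026), and the latter also reduce to sign vectors. Self-normalization through random signs goes back to Efron (1969), and the ratio $W/\|\boldsymbol\epsilon\|_n$ underlies the square-root lasso (Belloni, Chernozhukov and Wang, 2011).

### 3.2 A Block-Wise Inequality

Within a block, we treat the signal from other blocks as part of the noise. The residual $\mathbf r_j$ is a combination of the columns of its own block, so one application of Hölder's inequality bounds both together.

**Lemma 2.** *Suppose every block has at most $q$ members and a Gram matrix with smallest eigenvalue at least $\tau>0$. Then $\sqrt\tau\le\|\mathbf r_j\|_n\le1$ for all $j$, and*
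$$\Delta:=\max_{1\le j\le p}\Big|\,\|\mathbf y\|_n\hat\rho_j-\beta_j\|\mathbf r_j\|_n\Big|\le\sqrt{q/\tau}\,\big(\delta\|\boldsymbol\beta\|_1+W\big).$$

## 4 Asymptotic Property for CIS

### 4.1 Conditions and Assumptions

The model may vary with $n$. The letters $C$ and $\gamma$ denote positive constants that do not depend on $n$ and may change from line to line. He et al. impose the following conditions.

- **(A1)** $|\mathcal M_0|=O(n^a)$, where $0\le a<1/2$.
- **(A2)** $p\le\exp(n^c)$, where $a<b<1/2$ and $0\le c<1-2b$.
- **(A3)** $\delta=\delta_n=O(\sqrt{\log(p)/n})$, and each block has at most $C_1n^d$ members, where $0\le d<b-a$.
- **(A4)** The Gram matrix of each block has its eigenvalues in a fixed interval $[\tau_{\min},\tau_{\max}]\subset(0,\infty)$.
- **(A5)** $\max_j|\beta_j|<M$ and $n^\kappa\beta_{\min}\to\infty$, where $0\le\kappa<b-a-d$.
- **(A6)** All entries of $\mathbf X$ lie in $[-K,K]$.
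- **(A7)** $E\epsilon_i=0$ and $n^{-1}\sum_iE|\epsilon_i|^m\le m!\,K_\epsilon^{m-2}/2$ for all integers $m\ge2$.

He et al. state (A4) for all sets of at most $n^{\max\{a,d\}}$ columns and apply it to whole blocks, disregarding the factor $C_1$. We have stated the form that they use. It must cover whole blocks, since otherwise $a=d=0$ and $C_1=2$ would allow two identical columns, leaving $\hat\rho_j$ undefined.

Put
$$\nu=\nu_n=n^{-\kappa},\qquad\eta_n=n^{-(b-a-d/2)},\qquad\pi_n=\exp(-n^{1-2b}).$$
The conditions give
$$p\le1/\pi_n,\qquad\delta_n=O(n^{-b}),\qquad\eta_n=o(\nu_n),\qquad\nu_n=o(\beta_{\min}).\tag{2}$$
Throughout, *with high probability* means with probability at least $1-O(\pi_n)$. The three conclusions of the printed theorem are as follows, with the first two multiplied through by $\nu_n$.

- **(S1)** For some $\gamma>0$, $\min_{j\in\mathcal M_0}|\hat\rho_j|\ge\gamma\beta_{\min}$ with high probability.
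- **(S2)** For some $C$, $\max_{j\notin\mathcal M_0}|\hat\rho_j|\le C\eta_n$ with high probability.
- **(S3)** $\widehat{\mathcal M}_{CIS}=\mathcal M_0$ with high probability.

The missing condition is:

- **(B)** For some constant $L$, $\|\mathbf y\|_n\le L$ with high probability.

### 4.2 Main Theorem

**Theorem 1 (screening consistency).** *Assume (A1)–(A6). For all large $n$, with probability at least $1-2\pi_n$, we have $\mathbf y\ne\mathbf 0$ and*
$$\max_{1\le j\le p}\left|\hat\rho_j-\frac{\beta_j\|\mathbf r_j\|_n}{\|\mathbf y\|_n}\right|\le C\eta_n.\tag{3}$$
*Consequently:*

1. *(S2) holds.*
2. *If (B) holds, then (S1) and (S3) hold.*
3. *If (S1) holds, then (B) holds.*

*Thus (S1)–(S3) hold together if and only if (B) holds.*

Condition (B) can be expressed through the parameters of the model. The next result is not used in the proof of Theorem 1.

**Proposition 1.** *Assume (A1)–(A7), with an error distribution that does not depend on $n$. Then (B) holds if and only if*
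$$\|\boldsymbol\beta\|_2=O(1)\quad\text{and}\quad E\exp(\lambda|\epsilon_1|^{2-4b})<\infty\ \text{ for some }\lambda>0.$$

The first requirement follows from (A1) and (A5) when $a=0$. The second follows from (A7) when $b\ge1/4$, and it holds for every $b$ when the errors are sub-Gaussian.

### 4.3 Selection of the Threshold

One can avoid (B) by thresholding at $\nu_n/\|\mathbf y\|_n$, which leaves the ranking of predictors unchanged. The statistics of Cho and Fryzlewicz (2012) likewise retain the scale of the response.

**Proposition 2.** *Under (A1)–(A7) alone, (S1)–(S3) hold when $\hat\rho_j$ is replaced by $\|\mathbf y\|_n\hat\rho_j$, both in the statements and in the selection rule.*

## 5 Counterexamples

We give two models that satisfy (A1)–(A7), including the printed form of (A4), but violate (S1) and (S3). Both use $c=1/4$, $d=0$, $\kappa=1/20$, $p=\lfloor\exp(n^{1/4})\rfloor$ and $\delta_n=5\sqrt{\log(p)/n}$, with $n$ large.

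To construct the design, let $h=\lfloor n/2\rfloor$ and draw $\mathbf v_1,\dots,\mathbf v_p$ independently and uniformly from $\{-1,1\}^h$. Set $\mathbf x_j=\sqrt{n/(2h)}\,(\mathbf v_j,-\mathbf v_j)$, appending a zero if $n$ is odd. These columns are standardized and satisfy (A6) with $K=2$.

By Hoeffding's inequality for random signs, the probability that $|\langle \mathbf x_k,\mathbf x_l\rangle|\ge\delta_n$ for some $k\ne l$ is at most $p^2\exp(-h\delta_n^2/2)<1$. Fix a design with no such pair. Its blocks are singletons. Since $n^{1/5}\delta_n\to0$, the Gram matrix of any set of at most $n^{1/5}$ columns has its eigenvalues in $[1/2,2]$.

**(Model A) Many active predictors.** Take $a=1/5$, $b=1/3$ and standard normal errors. Let $\lfloor n^{1/5}\rfloor$ coefficients equal one and the rest zero. The eigenvalue bound gives $\sum_{j\in\mathcal M_0}\hat\rho_j^2\le2$ for every $\mathbf y$, so
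$$\min_{j\in\mathcal M_0}|\hat\rho_j|=O(n^{-1/10})=o(\nu_n).$$
For large $n$, exact recovery therefore has probability zero.

**(Model B) One large error.** Take $a=0$, $b=1/10$, $\boldsymbol\beta=(1,0,\dots,0)^T$ and Laplace errors of variance one. These satisfy (A7) with $K_\epsilon=2^{-1/2}$. If $|\epsilon_1|\ge n^{3/5}$, then $\|\mathbf y\|_n\ge n^{1/10}-1$. If (3) also holds, then $|\hat\rho_1|=O(n^{-1/10})=o(\nu_n)$. The active predictor is therefore missed with probability at least
$$\exp(-\sqrt2\,n^{3/5})-2\exp(-n^{4/5}),$$
which is not $O(\pi_n)$. So bounding the signal alone does not restore the printed probability.

## 6 Discussion

The proof of Theorem 1 needs no determinant identity, projection estimate, moment calculation or concentration bound for projected columns. It also needs no separate lower bound on $\|\mathbf y\|_n$, so the error variance may vanish or tend to zero.

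The only property of the errors that it uses is exchangeability. Under (A1)–(A6), CIS therefore makes no false selection with high probability, even for Cauchy errors. Heavy tails and large signals affect the guarantee only by inflating $\|\mathbf y\|_n$, which shrinks the leading terms in (3) by a common factor.

## Appendix

### Proof of Lemma 1

Let $\mathbf U=\boldsymbol\epsilon/\|\boldsymbol\epsilon\|_n$, with $\mathbf U=\mathbf 0$ if $\boldsymbol\epsilon=\mathbf 0$. Then $\mathbf U$ is exchangeable and $\sum_iU_i^2\le n$.

On the polytope $\{\mathbf x\in[-K,K]^n:\sum_ix_i=0\}$, the convex function $\mathbf x\mapsto E\exp(\lambda \mathbf x^T\mathbf U)$ is largest at a vertex. A vertex has at most one coordinate in $(-K,K)$, since two could be moved in opposite directions. The zero sum makes any such coordinate an integer multiple of $K$, hence zero. So the coordinates equal to $K$ can be paired with those equal to $-K$.

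Swapping the entries of $\mathbf U$ within any of these pairs $(i,i')$ preserves its law. Averaging over all such swaps gives, at a vertex,
$$E\exp(\lambda \mathbf x^T\mathbf U)=E\prod_{(i,i')}\cosh\{\lambda K(U_i-U_{i'})\}\le\exp(\lambda^2K^2n),$$
because $\cosh u\le e^{u^2/2}$ and $(u-v)^2\le2u^2+2v^2$. This bound therefore holds on the whole polytope. Markov's inequality with $\lambda=\pm t/(2K^2)$ gives $P(|\mathbf x^T\mathbf U|>nt)\le2\exp\{-nt^2/(4K^2)\}$. ∎

### Proof of Lemma 2

Let $\mathcal S$ be the block containing $j$, and write $\mathbf r_j=\sum_{k\in\mathcal S}w_k\mathbf x_k$ with $w_j=1$. Then
$$1\ge\|\mathbf r_j\|_n\ge\sqrt\tau\,\|\mathbf w\|_2\ge\sqrt\tau,\qquad\|\mathbf w\|_1\le\sqrt q\,\|\mathbf w\|_2\le\sqrt{q/\tau}\,\|\mathbf r_j\|_n.$$
Put $\mathbf z=\sum_{l\notin\mathcal S}\beta_l\mathbf x_l+\boldsymbol\epsilon$. By (1), $|\langle \mathbf x_k,\mathbf z\rangle|\le\delta\|\boldsymbol\beta\|_1+W$ for every $k\in\mathcal S$. The residual $\mathbf r_j$ is orthogonal to the other columns of $\mathcal S$, and $\langle \mathbf r_j,\mathbf x_j\rangle=\|\mathbf r_j\|_n^2$. Hence
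$$\big|\langle \mathbf r_j,\mathbf y\rangle-\beta_j\|\mathbf r_j\|_n^2\big|=|\langle \mathbf r_j,\mathbf z\rangle|\le\|\mathbf w\|_1\big(\delta\|\boldsymbol\beta\|_1+W\big).$$
Divide by $\|\mathbf r_j\|_n$. ∎

### Proof of Theorem 1

**Step 1: the approximation.** Apply Lemma 1 to each column with $t=3Kn^{-b}$. Outside an event of probability at most $2p\pi_n^2\le2\pi_n$,
$$W\le3Kn^{-b}\|\boldsymbol\epsilon\|_n.\tag{4}$$
Assume (4). Since $\|\boldsymbol\epsilon\|_n\le\|\mathbf y\|_n+\|\boldsymbol\beta\|_1$, Lemma 2 and (2) give
$$\Delta\le Cn^{d/2-b}\big(\|\mathbf y\|_n+\|\boldsymbol\beta\|_1\big).\tag{5}$$
Since $|\hat\rho_j|\le1$, the definition of $\Delta$ gives
$$\sqrt{\tau_{\min}}\,|\beta_j|\le\|\mathbf y\|_n+\Delta\quad\text{for every }j.\tag{6}$$
Sum (6) over the $O(n^a)$ active indices and substitute into (5). This yields $\Delta\le C\eta_n(\|\mathbf y\|_n+\Delta)$. As $\eta_n\to0$, we obtain $\Delta\le2C\eta_n\|\mathbf y\|_n$ for large $n$. If $\mathbf y$ were zero, (6) would now force $\boldsymbol\beta=\mathbf 0$, which is excluded. Dividing by $\|\mathbf y\|_n$ proves (3).

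**Step 2: the consequences.** Statement (S2) is (3) restricted to the indices with $\beta_j=0$.

If (3) holds and $\|\mathbf y\|_n\le L$, then by (2), for large $n$ and every active $j$,
$$|\hat\rho_j|\ge\frac{\sqrt{\tau_{\min}}}{L}\beta_{\min}-C\eta_n\ge\frac{\sqrt{\tau_{\min}}}{2L}\beta_{\min}>\nu_n>C\eta_n.$$
Together with (S2), this proves (S1) and (S3) under (B).

Conversely, suppose that (3) and the inequality in (S1) hold. At an index with $|\beta_j|=\beta_{\min}$ they give $\gamma\beta_{\min}\le\beta_{\min}/\|\mathbf y\|_n+C\eta_n$. By (2), $\|\mathbf y\|_n\le2/\gamma$ for large $n$. Thus (S1) implies (B). ∎

This completes the proof of the main theorem. The remaining proofs concern the two complementary results.

### Proof of Proposition 1

The Gram matrix of the active columns differs from its block-diagonal part by at most $|\mathcal M_0|\delta_n=o(1)$ in operator norm. By (A4), $\|\mathbf X\boldsymbol\beta\|_n$ and $\|\boldsymbol\beta\|_2$ therefore have the same order. Put $\theta=1-2b\in(0,1)$.

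**Step 1: sufficiency.** It is enough to bound $\|\boldsymbol\epsilon\|_n$, which we do by a standard truncation (see, for example, Bakhshizadeh, Maleki and de la Peña, 2020). After halving $\lambda$, we have $A=E\{\epsilon_1^2\exp(\lambda|\epsilon_1|^{2\theta})\}<\infty$. Choose $R\ge2A$ with $\lambda R^\theta\ge2$, and set
$$N=Rn,\qquad V_i=N^{\theta-1}\min(\epsilon_i^2,N)\le|\epsilon_i|^{2\theta}.$$
The inequality $e^v\le1+ve^v$ gives $Ee^{\lambda V_i}\le1+\lambda AN^{\theta-1}$. If $\|\boldsymbol\epsilon\|_n^2>R$, then $\sum_iV_i\ge N^\theta$. By Markov's inequality,
$$P(\|\boldsymbol\epsilon\|_n^2>R)\le\exp\{-\lambda N^\theta(1-A/R)\}\le\pi_n.$$

**Step 2: necessity.** Condition (A7) gives $E\|\boldsymbol\epsilon\|_n^2\le1$, so $P(\|\boldsymbol\epsilon\|_n\le2)\ge3/4$. Under (B), this event meets $\{\|\mathbf y\|_n\le L\}$ for large $n$, whence $\|\mathbf X\boldsymbol\beta\|_n\le L+2$. It follows that
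$$P\big(|\epsilon_1|>(2L+2)\sqrt n\big)\le P(\|\mathbf y\|_n>L)=O(e^{-n^\theta}).$$
By monotonicity, $P(|\epsilon_1|>t)\le C\exp(-\gamma t^{2\theta})$ for all $t>0$. The required moment is thus finite for $\lambda<\gamma$. ∎

### Proof of Proposition 2

Let $t=n^{-b}$, with $n$ so large that $tK_\epsilon\le1/2$. Expanding the exponential and using (A6), (A7) and $\log u\le u-1$, we obtain
$$\log E\exp(\pm t\,\mathbf x_k^T\boldsymbol\epsilon/K)\le\sum_{i=1}^n\sum_{m\ge2}\frac{t^mE|\epsilon_i|^m}{m!}\le nt^2.$$
Markov's inequality and a union bound give $P(W>3Kt)\le2pe^{-2nt^2}\le2\pi_n$.

Since $\|\boldsymbol\beta\|_1=O(n^a)$, Lemma 2 now gives $\Delta\le C\eta_n$ with high probability. On that event, $\|\mathbf y\|_n|\hat\rho_j|$ is at most $C\eta_n$ for inactive $j$ and at least $\sqrt{\tau_{\min}}\,\beta_{\min}-C\eta_n$ for active $j$. All three statements follow from (2). ∎
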